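\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\MC}{\mathrm{MCerr}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{Optimal Rates for Online Multicalibration under Partial Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate of online multicalibration when the forecaster's prediction affects what it observes about the outcome. For \emph{selective labels}, where the label is revealed only if the prediction reaches a threshold, the optimal error with $N\ge3$ groups is $\Theta(T^{3/4}+T^{2/3}\log^{1/3}N)$, capped at $T$. This separates the problem from its full-information version, whose exponent is $2/3$.

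More generally, we give one formula for the minimax error under \emph{every} feedback rule on a fixed finite outcome set, tight up to constant factors. Each rule either forces linear error or has a rate between $T^{2/3}$ and $T^{3/4}$, and every exponent in this range occurs. The lower bound uses the honesty-forcing groups of Collina, Lu, Noarov and Roth to put a price on exploration. It holds, up to one logarithm, with $O(\log^3T)$ binary groups that do not depend on the prediction.
\end{abstract}

\section{Introduction}

\paragraph{Online multicalibration}
A forecaster is calibrated if the labels average to $v$ on the rounds where it predicts $v$. This can be achieved against an adversary \citep{FV98}. \emph{Multicalibration} \citep{HKRR18} asks for the same property within every group of a family $G$. Given contexts $x^t$, predictions $p^t$ and labels $y^t$, its error is
\[
\MC_T(G)=\max_{g\in G}\ \sum_v\Big|\sum_{t:\,p^t=v}g(x^t,v)\,(v-y^t)\Big|.
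\]
The online problem was introduced by \citet{GJNPR22}, and it is well understood when every label is revealed. Error $\widetilde O(T^{2/3})$ is attainable for polynomially many groups \citep{NRRX25,GMS25}, and \citet{CLNR26a} proved a matching lower bound. Their central idea is that a few well-chosen groups force \emph{honesty}: the multicalibration error controls the total distance between the predictions and the true label means.

\paragraph{Partial feedback}
Many applications that motivate multicalibration do not reveal every label. A lender learns whether an applicant repays only if the predicted probability of repayment was high enough to grant the loan. This is the \emph{selective labels} problem \citep{LKLLM17}, known in online learning as \emph{apple tasting} \citep{HLL00}. The predictions for rejected applicants should be calibrated too. But the forecaster can learn about such applicants only by sometimes overstating their chances, and overstatement is what calibration penalizes.

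For regret and mistake bounds, the cost of such feedback is well studied. Finite partial monitoring games have been classified \citep{BFPRS14}, apple tasting has a combinatorial theory \citep{RSRT24}, and \citet{BLRWW19} treat error-rate fairness constraints with one-sided feedback. The closest work to ours is on approachability with partial monitoring \citep{MPS14,KP17}. It gives optimal rates in $T$ for a fixed finite game. It does not determine the rate of multicalibration, where the number of prediction values must grow with $T$. To our knowledge, no optimal rate was known even for selective labels, and the only lower bound was the $\Omega(T^{2/3})$ inherited from full information.

\paragraph{What does missing feedback cost?}
We answer the following two questions.
\begin{center}
\emph{Do selective labels make online multicalibration strictly harder?\\
How does the minimax rate depend on the feedback rule?}
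\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
\textbf{Feedback after predicting $v$} & \textbf{Minimax error} & \textbf{Reference}\\
\hline
Label always seen & $\widetilde\Theta(T^{2/3})$ & \citet{NRRX25,CLNR26a}\\
Label seen iff $v\ge\tau$ & $\Theta(T^{3/4})$ & Corollary~\ref{cor:selective}\\
Label seen w.p.\ $v^\alpha$, $1\le\alpha<2$ & $\Theta(T^{2/3})$ & Corollary~\ref{cor:selective}\\
Label seen w.p.\ $v^\alpha$, $\alpha>2$ & $\Theta(T^{(3\alpha-2)/(4\alpha-2)})$ & Corollary~\ref{cor:selective}\\
Piecewise constant in $v$ & $\Theta(T^{2/3})$, $\Theta(T^{3/4})$ or $\Theta(T)$ & Corollary~\ref{cor:classify}\\
Arbitrary & $\Theta(\rho(T,N))$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\caption{\textbf{Feedback rules and their rates}, for a fixed outcome set and a fixed number $N\ge3$ of groups. All lower bounds also hold, up to logarithmic factors, for $O(\log^3T)$ binary prediction-independent groups.}
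\end{table}

\subsection{Our Results}

Let the outcome lie in a set of size $k$, and let $K_vP$ be the law of what the forecaster observes when it predicts $v$ and the outcome has law $P$. Cut $[0,1]$ into $m$ equal cells with centers $c_j$. Define the \emph{testing cost} $w_j$ of cell $j$ by
\begin{equation}\label{eq:w}
\frac1{w_j}:=\inf_{P,Q}\ \sup_{v\in[0,1]}\ \frac{h^2(K_vP,K_vQ)}{1+m|v-c_j|}.
\end{equation}
Here $h$ is the Hellinger distance, and $P,Q$ range over outcome laws whose label means are the left and right endpoints of the cell. Informally, $w_j$ is the number of rounds needed to tell the endpoints apart while predicting within $1/m$ of $c_j$ on average. Put
\begin{equation}\label{eq:rho}
W_m:=\sum_{j=1}^m w_j,\qquad w_m^*:=\max_{j\le m} w_j,\qquad
\rho(T,N):=\min\Big\{T,\ \inf_{m\ge2}\frac{T+W_m+w_m^*\log N}{m}\Big\}.
\end{equation}
Let $\Val(T,N)$ be the minimax expected multicalibration error for the worst family of $N$ groups. Section~\ref{sec:model} gives the formal definitions.

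\begin{theorem}[Minimax rate under any feedback]\label{thm:main}
There are universal constants $c,C>0$ such that for every feedback rule on $k$ outcomes, every $T\ge1$ and every $N\ge3$,
\[
c\,\rho(T,N)\ \le\ \Val(T,N)\ \le\ C\sqrt k\,\rho(T,N).
\]
If $N\ge C\log^3(2T)$, the lower bound $c\,\rho(T,N)/\log(2T)$ holds with binary prediction-independent groups. The lower bounds use oblivious adversaries, and the upper bound allows adaptive ones.
\end{theorem}

The feedback rule need not be continuous or monotone, and it may depend on $T$. We highlight three consequences.
\begin{enumerate}
\item \textbf{Selective labels are strictly harder.} With a fixed approval threshold the rate is $T^{3/4}+T^{2/3}\log^{1/3}N$. We also obtain the sharp dependence on the threshold (Section~\ref{sec:selective}).
\item \textbf{Soft selection has a phase transition.} If the label is seen with probability $v^\alpha$, the full-information exponent $2/3$ survives exactly up to $\alpha=2$. Beyond that point it increases continuously towards $3/4$ (Section~\ref{sec:selective}).
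\item \textbf{No exponent lies strictly between $3/4$ and $1$.} Any fixed rule that permits sublinear error permits $O(T^{3/4})$. If the prediction affects the feedback only through finitely many interval-based decisions, the exponent is $2/3$, $3/4$ or $1$, and a linear-algebraic condition says which (Section~\ref{sec:classify}).
\end{enumerate}

\subsection{Proof Overviews}

It helps to see first where $T^{3/4}$ comes from. A forecaster that rounds to $m$ values pays $T/m$ in bias. Estimating the label mean behind each value to accuracy $1/m$ takes $m^2$ labels, or $m^3$ in total. Under selective labels, each label of a rejected applicant is bought with an overstatement of constant size. The two costs $T/m$ and $m^3$ balance at $T^{3/4}$.

This does not prove a lower bound. A forecaster can pool contexts and avoid learning their individual means. It can also offset an overstatement on one context by an understatement on another that receives the same prediction. These savings are real: for calibration without groups, the analogue of Theorem~\ref{thm:main} is false already under full information \citep{DDFGKO25}.

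\subsubsection{The Lower Bound}

\paragraph{Hard instance.}
There is one context per cell. A hidden random sign places its label mean at $c_j\pm1/(4m)$. The two possible outcome laws are chosen to be hard to distinguish in the sense of \eqref{eq:w}, and context $j$ appears about $w_j/100$ times.

\paragraph{Proof steps.}
\begin{enumerate}
\item \textbf{Groups force honesty.} The group families of \citet{CLNR26a} bound the total distance between predictions and true means by the multicalibration error. They need to know only the cell of each mean, so they reveal nothing about the signs. Hiding bits in a monotone sequence of means follows the batch lower bound of \citet{CLNR26b}.
\item \textbf{An honest forecaster cannot afford to learn.} The same distance also measures how much the forecaster explores. If it is small, then \eqref{eq:w} limits the information collected about each sign. The sign stays unknown, and so the distance cannot be small after all.
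\end{enumerate}
Honesty is thus used twice. It obliges the forecaster to solve all $m$ testing problems, which gives the sum in $W_m$. It also charges each exploratory prediction linearly in its size, which gives the denominator in \eqref{eq:w}.

\subsubsection{The Upper Bound}

An adversary need not draw outcomes from any fixed law, and a general feedback rule need not admit a good unbiased estimate of the label. We therefore work with tests instead of estimates.

\paragraph{Proof steps.}
\begin{enumerate}
\item \textbf{Each cell has a cheap test.} A minimax argument turns \eqref{eq:w} into a randomized prediction and a bet on the resulting observation. This is the test between convex sets of \citet{LeCam73} and \citet{Birge84}, in the form given by \citet{GJN15}, with the experiment optimized as well. Concavity then gives the bet a guarantee for each individual outcome.
\item \textbf{The forecaster defends against all bets.} We set up bettors who grow rich if some group is biased in some cell, and we predict so that their total capital does not grow in expectation. This is defensive forecasting \citep{VTS05}. Sorting the cells into dyadic cost classes yields $W_m+w_m^*\log N$ with no logarithmic loss.
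\end{enumerate}
The quantity \eqref{eq:w} is related to the modulus of continuity of \citet{DL91} and to the decision--estimation coefficient of \citet{FKQR21}. Choosing the experiment and the statistic together also appears in \citet{LS20}.

\section{Model and Definitions}\label{sec:model}

Let $\Omega$ be a set of $k$ outcomes with labels $y(\omega)\in[0,1]$, normalized so that both $0$ and $1$ occur. For a law $P$ on $\Omega$, write $\mu(P):=\E_P[y(\omega)]$.

\begin{definition}[Feedback rule]
A \emph{feedback rule} assigns to each prediction $v\in[0,1]$ and outcome $\omega$ a law $K_v(\cdot\mid\omega)$ on a finite signal set $\mathcal S$, measurably in $v$. We write $K_vP:=\sum_\omega P(\omega)K_v(\cdot\mid\omega)$.
\end{definition}

The forecaster knows $T$, the feedback rule and the groups. Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary chooses a context $x^t\in X$ and an outcome $\omega^t$, and reveals only $x^t$.
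\item The forecaster draws a prediction $p^t\in[0,1]$.
\item The forecaster observes a signal $s^t\sim K_{p^t}(\cdot\mid\omega^t)$.
\end{enumerate}
An adaptive adversary may use everything that happened in earlier rounds. An oblivious one draws its whole sequence in advance. Write $y^t:=y(\omega^t)$.

\begin{definition}[Groups and multicalibration error]
A \emph{group} is a map $g:X\times[0,1]\to[0,1]$. It is \emph{binary} if its values lie in $\{0,1\}$, and \emph{prediction-independent} if it ignores its second argument. Set
\[
\Err_T(g):=\sum_v\Big|\sum_{t:\,p^t=v}g(x^t,v)(v-y^t)\Big|,\qquad \MC_T(G):=\max_{g\in G}\Err_T(g).
\]
All rounds count, whether or not their labels were observed. The minimax error is
\[
\Val(T,N):=\sup_{X,\ |G|\le N}\ \inf_{\text{forecaster}}\ \sup_{\text{adversary}}\ \E[\MC_T(G)].
\]
\end{definition}

For an integer $m\ge2$, let $a_j:=j/m$ and $c_j:=(j-\frac12)/m$. The cells are $I_j:=[a_{j-1},a_j)$ for $j\in[m]$, with the point $1$ added to $I_m$. The infimum in \eqref{eq:w} is over $\mu(P)=a_{j-1}$ and $\mu(Q)=a_j$, and $w_j=\infty$ is allowed. Logarithms are natural unless marked otherwise.

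For laws $F,F'$ on a finite set, let $h^2(F,F'):=\frac12\sum(\sqrt F-\sqrt{F'})^2=1-\sum\sqrt{FF'}$. This function is jointly convex and does not increase when a kernel is applied to both laws. Since $F+F'\le(\sqrt F+\sqrt{F'})^2\le2(F+F')$,
\begin{equation}\label{eq:tri}
\frac14\sum\frac{(F-F')^2}{F+F'}\ \le\ h^2(F,F')\ \le\ \frac12\sum\frac{(F-F')^2}{F+F'}.
\end{equation}
In particular,
\begin{equation}\label{eq:ber}
\frac1{8m^2c_j(1-c_j)}\ \le\ h^2\big(\mathrm{Ber}(a_{j-1}),\mathrm{Ber}(a_j)\big)\ \le\ \frac1{4m^2c_j(1-c_j)}.
\end{equation}
Using these two Bernoulli laws in \eqref{eq:w} gives $w_j\ge4m^2c_j(1-c_j)$. As $\sum_jc_j(1-c_j)\ge m/6$, every feedback rule satisfies
\begin{equation}\label{eq:floor}
W_m\ge\tfrac23m^3,\qquad w_m^*\ge\tfrac23m^2.
\end{equation}

\section{Optimal Lower Bound for Every Feedback Rule}\label{sec:lower}

This section proves the following theorem and deduces the lower bounds of Theorem~\ref{thm:main}.

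\begin{theorem}[Lower bound]\label{thm:lower}
Fix $m\ge2$ and $T\ge1$. In each case below there are a family $G$ of binary groups and an oblivious adversary such that the bound holds for every forecaster.
\begin{enumerate}
\item[(a)] If $W_m\ge100T$, then $\E[\MC_T(G)]\ge T/(24m)$, with three disjoint groups.
\item[(b)] If $W_m\ge100T$, then $\E[\MC_T(G)]\ge T/(40m\log_2(2m))$, with $O(\log^3m)$ prediction-independent groups.
\item[(c)] If $d\,w_m^*\ge100T$ for an integer $d\ge1$, then $\E[\MC_T(G)]\ge T/(16m)$, with $2^d$ prediction-independent groups.
\end{enumerate}
\end{theorem}

\subsection{The Hard Instance}

The context space is $[d]$, and each context $i$ is assigned a cell $j(i)$. In cases (a) and (b), take $d=m$ and $j(i)=i$. In case (c), assign every context to one fixed cell of largest testing cost.

Put $\widetilde w_i:=\min\{w_{j(i)},100T\}$. In all three cases $\sum_i\widetilde w_i\ge100T$. We can therefore choose integers $0\le n_i\le\lceil\widetilde w_i/100\rceil$ that sum to $T$. Fix any context sequence in which $i$ appears $n_i$ times.

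By \eqref{eq:w} there are laws $P_i,Q_i$, whose means are the left and right endpoints of cell $j(i)$, such that
\[
h^2(K_vP_i,K_vQ_i)\le\frac2{\widetilde w_i}\big(1+m|v-c_{j(i)}|\big)\qquad\text{for all }v.
\]
Define $P_i^-:=(3P_i+Q_i)/4$ and $P_i^+:=(P_i+3Q_i)/4$.

\begin{definition}[Hard distribution]
Draw independent uniform signs $\theta_1,\dots,\theta_d$. Given the signs, draw the outcomes independently, using the law $P_i^{\theta_i}$ on rounds with context $i$. The label mean at context $i$ is $\mu_i:=c_{j(i)}+\theta_i/(4m)$. The forecaster's \emph{dishonesty} is
\[
A:=\sum_{t=1}^T|p^t-\mu_{x^t}|.
\]
\end{definition}

Mixing the two laws lets us pass from Hellinger distance to KL divergence. With $F=K_vP_i$ and $F'=K_vQ_i$, the bound $\KL\le\chi^2$ and \eqref{eq:tri} give
\begin{equation}\label{eq:kl}
\KL\big(K_vP_i^\pm\,\|\,K_vP_i^\mp\big)\le\sum\frac{(F-F')^2}{F+F'}\le4h^2(F,F')\le\frac8{\widetilde w_i}\big(1+m|v-c_{j(i)}|\big).
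\end{equation}

\subsection{Groups Force Honesty}

We state the honesty argument of \citet{CLNR26a} in a form that covers all three cases. The coefficients below may depend on the hidden signs. The groups may not.

\begin{lemma}[Honesty certificate]\label{lem:cert}
Suppose that for every $\theta$ there are functions $\beta_g:[0,1]\to\mathbb R$ with $\sum_{g\in G}\sup_v|\beta_g(v)|\le B$ and
\[
\Big(\sum_{g\in G}\beta_g(v)\,g(i,v)\Big)(v-\mu_i)\ \ge\ |v-\mu_i|\qquad\text{for all }i,v.
\]
Then $\E[A]\le B\cdot\E[\MC_T(G)]$.
\end{lemma}

\begin{proof}
Given $\theta$, the label $y^t$ is independent of $p^t$ and has mean $\mu_{x^t}$. Hence
\[
\E[A\mid\theta]\le\E\Big[\sum_{g}\sum_t\beta_g(p^t)\,g(x^t,p^t)(p^t-y^t)\ \Big|\ \theta\Big].
\]
Collecting rounds by prediction value bounds the sum over $t$ by $\sup_v|\beta_g(v)|\cdot\Err_T(g)$.
\end{proof}

For case (b) we use the following result, stated with approximation error $1/2$.

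\begin{lemma}[{\citealp[Section 4.4]{CLNR26a}}]\label{lem:walsh}
Let $M\ge2$ be a power of two. For $0\le r\le M$ and $i\in[M]$, let $f_r(i)=1$ if $i\le r$ and $f_r(i)=-1$ otherwise. There are $n=O(\log^3M)$ Walsh functions $\psi_1,\dots,\psi_n:[M]\to\{\pm1\}$ and coefficients $\gamma_\ell(r)$ such that
\[
\Big|\gamma_0(r)+\sum_{\ell=1}^n\gamma_\ell(r)\psi_\ell(i)-f_r(i)\Big|\le\frac12\qquad\text{for all }r,i,
\]
with $\max_r|\gamma_0(r)|\le1$ and $\sum_{\ell=1}^n\max_r|\gamma_\ell(r)|\le\log_2M$.
\end{lemma}

\begin{lemma}[The hard group families]\label{lem:groups}
There are families as described in Theorem~\ref{thm:lower} to which Lemma~\ref{lem:cert} applies with $B=3$ in case (a), $B=5\log_2(2m)$ in case (b), and $B=2$ in case (c).
\end{lemma}

\begin{proof}
(a) Let $g_1(i,v)$, $g_2(i,v)$ and $g_3(i,v)$ indicate that $v$ lies above, below and inside $I_i$, respectively. Take $\beta_{g_1}=1$ and $\beta_{g_2}=-1$, and let $\beta_{g_3}(v)=\sign(v-\mu_j)$ for $v\in I_j$. Since $\mu_i\in I_i$, the combination equals $\sign(v-\mu_i)$.

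(b) Apply Lemma~\ref{lem:walsh} with $m\le M<2m$. Use the constant group and the groups $(1\pm\psi_\ell)/2$. For every $\theta$ we have $\mu_1<\dots<\mu_m$. So $r(v):=|\{i:\mu_i\le v\}|$ satisfies $f_{r(v)}(i)(v-\mu_i)=|v-\mu_i|$. Give the constant group the coefficient $2\gamma_0(r(v))$, and give $(1\pm\psi_\ell)/2$ the coefficient $\pm2\gamma_\ell(r(v))$. The combination is within $1$ of $2f_{r(v)}(i)$, which gives the required inequality. The total weight is at most $2+4\log_2M\le5\log_2(2m)$.

(c) Use the indicators of all subsets of $[d]$. On each of the sets $\{i:\theta_i=1\}$ and $\{i:\theta_i=-1\}$, the mean takes a single value $\mu$. Give that set the coefficient $\sign(v-\mu)$, and give every other set the coefficient $0$.
\end{proof}

\subsection{An Honest Forecaster Cannot Afford to Learn}

The next lemma is an argument in the style of \citet{Assouad83}. The quantity that we bound from below also serves as the forecaster's budget for information.

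\begin{lemma}[Dishonesty is unavoidable]\label{lem:dishonest}
Every forecaster has $\E[A]\ge T/(8m)$ on the hard distribution.
\end{lemma}

\begin{proof}
Fix a context $i$ with $n:=n_i\ge1$. Condition on the forecaster's random seed and on all signs except $\theta_i$. Let $\mathbb P_\pm$ be the law, when $\theta_i=\pm1$, of all signals observed before the last round with context $i$. Every prediction at context $i$ is a function of these signals. Put $\mu^\pm:=c_{j(i)}\pm1/(4m)$ and
\[
A_i:=\frac12\sum_{t:\,x^t=i}\Big(\E_+|p^t-\mu^+|+\E_-|p^t-\mu^-|\Big).
\]
It suffices to show $A_i\ge n/(8m)$. Suppose that this fails.

We claim that $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$. For $n=1$ the two laws are equal. For $n\ge2$ we use the chain rule for KL divergence. Rounds with other contexts contribute zero. The first $n-1$ rounds with context $i$ are bounded by \eqref{eq:kl}, and $m|p^t-c_{j(i)}|\le m|p^t-\mu^\pm|+\frac14$. Therefore
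\[
\frac{\KL(\mathbb P_+\|\mathbb P_-)+\KL(\mathbb P_-\|\mathbb P_+)}2
\le\frac8{\widetilde w_i}\Big(\frac54(n-1)+mA_i\Big)
\le\frac{12(n-1)}{\widetilde w_i}\le\frac18.
\]
Here we used $mA_i<n/8\le(n-1)/4$ and $n-1\le\widetilde w_i/100$. Pinsker's inequality gives the claim.

Every $p$ satisfies $|p-\mu^+|+|p-\mu^-|\ge1/(2m)$. Integrating against $\min\{\mathbb P_+,\mathbb P_-\}$, which has mass at least $3/4$, yields $A_i\ge3n/(16m)$. This is a contradiction.
\end{proof}

\subsection{Putting the Bounds Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:cert} and~\ref{lem:dishonest} give $\E[\MC_T(G)]\ge T/(8mB)$. Insert the values of $B$ from Lemma~\ref{lem:groups}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $m\ge2$ be the least integer with $W_m+w_m^*\log N\ge300T$. By \eqref{eq:floor} it exists and is $O(T^{1/3})$. If $m=2$, then $\rho(T,N)\le T=2T/m$. Otherwise minimality gives $\rho(T,N)\le301T/(m-1)$. In both cases $\rho(T,N)=O(T/m)$.

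Either $W_m\ge100T$ or $w_m^*\log N\ge200T$. In the first case apply Theorem~\ref{thm:lower}(a), or part (b) for prediction-independent groups. In the second case apply part (c) with $d=\lfloor\log_2N\rfloor\ge\frac12\log N$.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

This section constructs a forecaster with the following guarantee.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $m\ge2$ with $W_m<\infty$, and a family $G$ of at most $N$ groups. There is a forecaster such that, against every adaptive adversary,
\[
\E[\MC_T(G)]\le\frac{7T}{2m}+\frac{16}m\Big(w_m^*\log(8N)+2W_m\log(8k+9)\Big)+\sqrt{2T\big((4k+4)m+\log N\big)}.
\]
\end{theorem}

\subsection{A Cheap Test for Each Cell}

A \emph{test} is a finitely supported law on pairs $(v,e)$, where $v\in[0,1]$ is a prediction and $e:\mathcal S\to(0,\infty)$ is a payoff. For an outcome $\omega$, draw $(v,e)$ and then $s\sim K_v(\cdot\mid\omega)$, and set
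\[
U(\omega):=\E[e(s)],\qquad L(\omega):=\E[1/e(s)].
\]
One should read $e$ as a bet that the label mean is high, and $1/e$ as a bet that it is low.

\begin{lemma}[Tests]\label{lem:test}
Each cell $j$ has a test with at most $2k+2$ atoms and $\E|v-c_j|\le1/m$ such that
\begin{equation}\label{eq:fair}
\E_P[U]\le1-\frac1{2w_j}\ \text{ if }\mu(P)\le a_{j-1},\qquad
\E_Q[L]\le1-\frac1{2w_j}\ \text{ if }\mu(Q)\ge a_j.
\end{equation}
Moreover, there are $\lambda^+,\lambda^-\ge m/(2w_j)$ such that for every outcome $\omega$,
\begin{equation}\label{eq:linear}
L(\omega)\le1-\lambda^+\big(y(\omega)-a_j\big),\qquad U(\omega)\le1-\lambda^-\big(a_{j-1}-y(\omega)\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a test for one pair.}
Fix $P,Q$ with $\mu(P)\le a_{j-1}$ and $\mu(Q)\ge a_j$. The segment between them contains laws $P',Q'$ with means exactly $a_{j-1}$ and $a_j$. The pair $(P',Q')$ is a convex combination of $(P,Q)$, $(P,P)$ and $(Q,Q)$. Joint convexity gives $h^2(K_vP',K_vQ')\le h^2(K_vP,K_vQ)$ for all $v$. So by \eqref{eq:w} there is a $v$ with
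\[
\kappa\,h^2(K_vP,K_vQ)\ge\frac3{4w_j},\qquad\text{where }\kappa:=\frac1{1+m|v-c_j|}.
\]
For $\eta>0$ let $e:=\sqrt{(K_vQ+\eta)/(K_vP+\eta)}$. Put mass $\kappa$ on $(v,e)$ and the remaining mass on $(c_j,1)$. The mean distance of the prediction from $c_j$ is $\kappa|v-c_j|\le1/m$. As $\eta\to0$, both $\E_P[U]$ and $\E_Q[L]$ tend to $1-\kappa h^2(K_vP,K_vQ)$. For small $\eta$ their average is thus at most $1-2/(3w_j)$.

\emph{Step 2: one test for all pairs.}
The vectors $(U,L)\in\mathbb R^{2k}$ that arise from tests with $\E|v-c_j|\le1/m$ form a convex set. The pairs $(P,Q)$ form a compact convex set, and $\frac12(\E_P[U]+\E_Q[L])$ is bilinear in $(U,L)$ and $(P,Q)$. By Sion's minimax theorem, a single test satisfies
\[
\frac{\bar U+\bar L}2\le1-\frac1{2w_j},\qquad\text{where }\bar U:=\max_{\mu(P)\le a_{j-1}}\E_P[U],\quad\bar L:=\max_{\mu(Q)\ge a_j}\E_Q[L].
\]
Multiply every payoff by $\sqrt{\bar L/\bar U}$. Both maxima become $\sqrt{\bar U\bar L}\le(\bar U+\bar L)/2$, which proves \eqref{eq:fair}. By Carath\'eodory's theorem, $2k+2$ atoms suffice to preserve the vector $(U,L,\E|v-c_j|)\in\mathbb R^{2k+1}$.

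\emph{Step 3: a bound for each outcome.}
The function $\Gamma(z):=\max\{\E_Q[L]:\mu(Q)=z\}$ is concave and piecewise linear on $[0,1]$. Let $-\lambda^+$ be its left derivative at $a_j$. Then
\[
\Gamma(z)\le1-\frac1{2w_j}-\lambda^+(z-a_j)\qquad\text{for all }z\in[0,1].
\]
If $\mu(P)=a_{j-1}$, Jensen's inequality and \eqref{eq:fair} give $\E_P[L]\ge1/\E_P[U]\ge1$. Hence $\Gamma(a_{j-1})\ge1$, and so $\lambda^+\ge m/(2w_j)$. Since $L(\omega)\le\Gamma(y(\omega))$, the first inequality in \eqref{eq:linear} follows. The second is symmetric: replace $L$ by $U$ and use the right derivative at $a_{j-1}$.
\end{proof}

A forecaster that places the mean in cell $j$ checks itself with the tests of the two neighboring cells. Let $\bar w_j$ be the largest of $w_{j-1}$ and $w_{j+1}$, ignoring an index outside $[m]$. Then $\bar w_j\le w_m^*$ and $\sum_j\bar w_j\le2W_m$. For $\sigma\in\{\pm1\}$ define
\[
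z_{j,\sigma}(\omega):=\sigma\big(y(\omega)-c_j\big)-\frac3{2m}.
\]

\begin{lemma}[Probes]\label{lem:probe}
Each cell $j$ has a \emph{probe}, a finitely supported law on triples $(v,b^+,b^-)$ with $b^\pm:\mathcal S\to(0,\infty)$, that satisfies the following for both signs $\sigma$. The signal $s$ is drawn from $K_v(\cdot\mid\omega)$.
\begin{enumerate}
\item[(i)] The prediction $v$ lies in a set $V_j$ of size at most $4k+4$, and $\E|v-c_j|\le2/m$.
\item[(ii)] If $\omega\sim P$ with $\mu(P)\in I_j$, then $\E[b^\sigma(s)]\le1$.
\item[(iii)] For some $\lambda_{j,\sigma}\ge m/(4\bar w_j)$ and every fixed $\omega$, we have $\E[1/b^\sigma(s)]\le1-\lambda_{j,\sigma}z_{j,\sigma}(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $1/2$, draw $(v,e)$ from the test of cell $j+1$ and output $(v,e,1)$. Otherwise draw it from the test of cell $j-1$ and output $(v,1,1/e)$. If the chosen cell does not exist, output $(c_j,1,1)$.

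Item (i) holds because neighboring centers are $1/m$ apart, and (ii) follows from \eqref{eq:fair}. We have $a_{j+1}=c_j+\frac3{2m}$ and $a_{j-2}=c_j-\frac3{2m}$. So (iii) follows from \eqref{eq:linear}, with the slope halved, whenever cell $j+\sigma$ exists. If it does not exist, then $b^\sigma\equiv1$ and $z_{j,\sigma}<0$, and (iii) holds for any positive slope.
\end{proof}

\subsection{The Forecaster}

Sort the cells into classes $\mathcal J_r:=\{j:2^{-r}w_m^*<\bar w_j\le2^{1-r}w_m^*\}$ for $r\ge1$. A \emph{bettor} is a triple $\iota=(g,r,\phi)$, where $g\in G$, the class $\mathcal J_r$ is nonempty, and $\phi$ is a plan. For each $j\in\mathcal J_r$, the plan either abstains or selects a pair $\phi(j)=(\sigma,v)\in\{\pm1\}\times V_j$. There are at most $R:=8k+9$ options per cell. Hence the weights
\[
\nu_\iota:=\frac{2^{-r}}{N\,R^{|\mathcal J_r|}}
\]
sum to at most one.

On round $t$ the forecaster picks a cell $J^t$, draws $(p^t,b_t^+,b_t^-)$ from its probe, and announces $p^t$. Each bettor starts with capital $S_0^\iota=1$. Bettor $(g,r,\phi)$ is \emph{active} if $J^t\in\mathcal J_r$ and $\phi(J^t)$ is a pair $(\sigma,v)$. In that case
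\[
S_t^\iota:=S_{t-1}^\iota\Big(1+g(x^t,v)\big(b_t^\sigma(s^t)-1\big)\Big),
\]
and otherwise $S_t^\iota:=S_{t-1}^\iota$. The stake $g(x^t,v)$ uses the value $v$ in the plan, so it does not depend on the draw from the probe. All capitals are positive and can be computed from the observed signals.

It remains to choose $J^t$. Given the past and $x^t$, let $\Delta_t(j,\omega)$ be the expected change in $\sum_\iota\nu_\iota S^\iota$ if the cell is $j$ and the outcome is $\omega$.

\begin{lemma}[Defensive choice]\label{lem:defend}
There is a law on $[m]$ under which $\E_j[\Delta_t(j,\omega)]\le0$ for every $\omega$.
\end{lemma}

\begin{proof}
Given a law $P$ on $\Omega$, let $j$ be the cell that contains $\mu(P)$. By Lemma~\ref{lem:probe}(ii), no bettor gains in expectation, so $\E_{\omega\sim P}[\Delta_t(j,\omega)]\le0$. Apply the minimax theorem to the finite matrix $\Delta_t$.
\end{proof}

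The forecaster draws $J^t$ from this law.

\begin{remark}
For fixed $g$ and $r$, the sum of the capitals over all plans factors over the cells, like the sum over sign patterns in \citet{NR26}. Once the probes are given, each round takes $\mathrm{poly}(N,m,k,|\mathcal S|)$ arithmetic operations and the solution of one $m\times k$ matrix game.
\end{remark}

\subsection{Bounding the Bias in Each Cell}

Define $X_{g,j}:=\max_{v\in V_j}\big|\sum_{t:\,J^t=j}g(x^t,v)(y^t-c_j)\big|$. This quantity involves the true labels, including those that were never observed.

\begin{lemma}[Cell biases]\label{lem:bias}
We have
\[
\E\Big[\max_{g\in G}\sum_jX_{g,j}\Big]\le\frac{3T}{2m}+\frac{16}m\Big(w_m^*\log(8N)+2W_m\log R\Big).
\]
\end{lemma}

\begin{proof}
For a bettor $\iota=(g,r,\phi)$, let $Z_t^\iota$ be the sum of $\lambda_{j,\sigma}\,g(x^u,v)\,z_{j,\sigma}(\omega^u)$ over its active rounds $u\le t$, where $j=J^u$ and $(\sigma,v)=\phi(j)$.

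We first show that $\exp(Z_t^\iota)/S_t^\iota$ is a supermartingale. On an active round, condition on the past, $x^t$, $\omega^t$ and $J^t$, and abbreviate the three factors above as $\lambda$, $g$ and $z$. Convexity of the reciprocal and Lemma~\ref{lem:probe}(iii) give
\[
\E\Big[\frac1{1-g+g\,b_t^\sigma(s^t)}\Big]\le1-g+g\,\E\Big[\frac1{b_t^\sigma(s^t)}\Big]\le1-\lambda gz\le\exp(-\lambda gz).
\]
Thus $\E[\exp(Z_T^\iota)/S_T^\iota]\le1$. Lemma~\ref{lem:defend} gives $\E[\sum_\iota\nu_\iota S_T^\iota]\le1$. Since $\exp(Z/2)\le\frac12(S+\exp(Z)/S)$, the variable
\[
\Psi:=\sum_\iota\nu_\iota\exp(Z_T^\iota/2)
\]
has mean at most one. Let $\Lambda:=\log(1+\Psi)$, so that $\E[\Lambda]\le\log2$. On every realization, every bettor satisfies
\begin{equation}\label{eq:Z}
Z_T^\iota\le2\big(\Lambda+\log N+r\log2+|\mathcal J_r|\log R\big).
\end{equation}

Now fix a realization and a group $g$. Define the excess of cell $j$ by
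\[
Y_j:=\max\Big\{0,\ \max_{\sigma,\ v\in V_j}\ \sum_{t:\,J^t=j}g(x^t,v)\,z_{j,\sigma}(\omega^t)\Big\}.
\]
Because $0\le g\le1$, we have $\sum_jX_{g,j}\le\frac{3T}{2m}+\sum_jY_j$. For each nonempty class, consider the plan that attains every $Y_j$ and abstains where $Y_j=0$. All slopes in class $r$ are at least $2^rm/(8w_m^*)$. Applying \eqref{eq:Z} to this plan gives
\[
\sum_{j\in\mathcal J_r}Y_j\le\frac{16\cdot2^{-r}w_m^*}m\big(\Lambda+\log N+r\log2+|\mathcal J_r|\log R\big).
\]
Sum over $r$, using $\sum_r2^{-r}=1$, $\sum_rr2^{-r}=2$ and $\sum_r2^{-r}w_m^*|\mathcal J_r|\le\sum_j\bar w_j\le2W_m$. The result is
\[
\sum_jY_j\le\frac{16}m\Big(w_m^*\big(\Lambda+\log(4N)\big)+2W_m\log R\Big).
\]
The right side does not depend on $g$. Taking expectations finishes the proof.
\end{proof}

\subsection{From Cells to Announced Predictions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All predictions lie in $V:=\bigcup_jV_j$, which has at most $(4k+4)m$ elements. Hence
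\[
\MC_T(G)=\max_{g\in G}\ \max_{\chi\in\{\pm1\}^V}\ \sum_t\chi(p^t)\,g(x^t,p^t)(p^t-y^t).
\]
Fix $g$ and $\chi$, and let $\pi_j$ be the law of the prediction under probe $j$. Replace each summand by its conditional mean given the past, $x^t$, $\omega^t$ and $J^t$. Writing $v-y^t=(v-c_j)+(c_j-y^t)$ and using Lemma~\ref{lem:probe}(i), we obtain
\[
\sum_j\sum_{v\in V_j}\pi_j(v)\,\chi(v)\sum_{t:\,J^t=j}g(x^t,v)(v-y^t)\ \le\ \frac{2T}m+\sum_jX_{g,j}.
\]
The original sum differs from this one by a martingale. Each summand lies in $[-1,1]$, so by Hoeffding's lemma the difference is sub-Gaussian with variance proxy $T$. Its maximum over at most $N2^{|V|}$ pairs $(g,\chi)$ has expectation at most $\sqrt{2T(|V|+\log N)}$. Lemma~\ref{lem:bias} completes the bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $D:=W_m+w_m^*\log N$. By \eqref{eq:floor} and $k\ge2$, we have $(4k+4)m+\log N\le9kD/m^2$. The square root in Theorem~\ref{thm:upper} is therefore at most $\sqrt{18kTD}/m$. Every term in that theorem is now $O(\sqrt k\,(T+D)/m)$. Optimize over $m$, and use that $\MC_T(G)\le T$ always holds.
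\end{proof}

\section{Rates for Specific Feedback Rules}

We write $\asymp$ for equality up to constant factors. The following observation evaluates \eqref{eq:rho}. Suppose that $W_m+w_m^*\log N\asymp\sum_iB_im^{p_i}$ for all $m\ge2$, with boundedly many terms and all $p_i\ge1$. Then
\begin{equation}\label{eq:solve}
\rho(T,N)\asymp\min\Big\{T,\ \sum_iB_i^{1/p_i}\,T^{1-1/p_i}\Big\}.
\end{equation}
Indeed, let $m_0:=\min_i(T/B_i)^{1/p_i}$. Every $m$ has $(T+\sum_iB_im^{p_i})/m\ge T/m_0$. If $m_0\ge2$, the choice $m=\lfloor m_0\rfloor$ attains this up to a constant. If $m_0<2$, both sides of \eqref{eq:solve} are of order $T$.

\subsection{Selective Labels}\label{sec:selective}

Let the labels be binary. A \emph{selection rule} is a function $q:[0,1]\to[0,1]$. After predicting $v$, the forecaster sees the label with probability $q(v)$ and otherwise sees a blank.

\begin{corollary}[Selective labels]\label{cor:selective}
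Let $N\ge3$.
\begin{enumerate}
\item[(a)] For $q(v)=\one[v\ge\tau]$, uniformly in $\tau\in(0,1]$, $T$ and $N$,
\[
\Val(T,N)\asymp\min\Big\{T,\ T^{2/3}+\sqrt{T\log N}+(\tau T)^{3/4}+(\tau T)^{2/3}\log^{1/3}N\Big\}.
\]
\item[(b)] For $q(v)=v^\alpha$, with $\alpha\ge1$ and $N$ fixed and $T\to\infty$,
\[
\Val(T,N)\asymp\begin{cases}T^{2/3}&\text{if }\alpha<2,\\ T^{2/3}\log^{1/3}T&\text{if }\alpha=2,\\ T^{(3\alpha-2)/(4\alpha-2)}&\text{if }\alpha>2.\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Here $P$ and $Q$ are determined by their means, and $h^2(K_vP,K_vQ)=q(v)\,h^2(P,Q)$. By \eqref{eq:ber},
\[
w_j\asymp m^2c_j(1-c_j)\,u_j,\qquad\text{where }u_j:=\inf_v\frac{1+m|v-c_j|}{q(v)}.
\]

(a) We have $u_j=1+m(\tau-c_j)_+$. At most $2m\tau$ centers lie below $\tau$, and each has $c_j(1-c_j)(\tau-c_j)\le\tau^2$. If $\tau\ge2/m$, at least $m\tau/4$ centers lie in $[\tau/4,3\tau/4]$, where this product is at least $\tau^2/64$. If $\tau<2/m$, the terms involving $\tau$ below are of lower order. In both cases
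\[
W_m\asymp m^3+\tau^3m^4,\qquad w_m^*\asymp m^2+\tau^2m^3.
\]
Apply \eqref{eq:solve} and Theorem~\ref{thm:main}.

(b) The choices $v=c_j$ and $v=1$ give $u_j\le\min\{c_j^{-\alpha},1+m\}$. Conversely, the ratio defining $u_j$ is at least $(2c_j)^{-\alpha}$ when $v\le2c_j$, and at least $mv^{1-\alpha}/2\ge m/2$ when $v>2c_j$. So $u_j\asymp\min\{c_j^{-\alpha},m\}$. The centers below $m^{-1/\alpha}$ contribute $O(m^{4-2/\alpha})$ to $W_m$. For large $m$, the other centers contribute an amount of order
\[
m^3\int_{m^{-1/\alpha}}^1c^{1-\alpha}(1-c)\,dc.
\]
Hence $W_m$ has order $m^3$, $m^3\log m$ and $m^{4-2/\alpha}$ in the three cases. For fixed $N$ we have $w_m^*\log N=O(W_m)$. As in \eqref{eq:solve}, the rate is $T/m$ at the scale where $W_m\asymp T$.
\end{proof}

\begin{remark}[Calibration without groups]\label{rem:marginal}
For $d=1$, the only nonzero group in Theorem~\ref{thm:lower}(c) is the constant one. A fixed threshold has $w_m^*\asymp m^3$, so plain calibration with selective labels has error $\Omega(T^{2/3})$. This is polynomially worse than the full-information upper bound of \citet{DDFGKO25}.
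\end{remark}

\subsection{A Classification of Feedback Rules}\label{sec:classify}

Let $\mathcal L_v\subseteq\mathbb R^\Omega$ be the span of the functions $\omega\mapsto K_v(s\mid\omega)$ for $s\in\mathcal S$. These are the functions of the outcome that can be estimated without bias after predicting $v$. Let $\mathcal L$ be the span of all the $\mathcal L_v$. Call a rule \emph{piecewise constant} if $[0,1]$ splits into finitely many intervals, single points allowed, on each of which $K_v$ is constant.

\begin{corollary}[Classification]\label{cor:classify}
Fix a feedback rule and $N\ge3$, and let $T\to\infty$.
\begin{enumerate}
\item[(a)] If $y\notin\mathcal L$, then $\Val(T,N)\asymp T$.
\item[(b)] If $y\in\mathcal L$, then $\Val(T,N)$ is $\Omega(T^{2/3})$ and $O(T^{3/4})$.
\item[(c)] Suppose that $y\in\mathcal L$ and the rule is piecewise constant. If $y\in\mathcal L_v$ on every piece of positive length, then $\Val(T,N)\asymp T^{2/3}$. Otherwise $\Val(T,N)\asymp T^{3/4}$.
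\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $W_m$.

\emph{Upper bounds.} If $y\in\mathcal L$, write $y(\omega)=\sum_{i=1}^n\sum_sK_{v_i}(s\mid\omega)f_i(s)$. Cauchy--Schwarz and \eqref{eq:tri} give $\|F-F'\|_1\le\sqrt8\,h(F,F')$. So every pair in \eqref{eq:w} satisfies
\[
\frac1m=\mu(Q)-\mu(P)\le\sqrt8\sum_{i=1}^n\|f_i\|_\infty\,h(K_{v_i}P,K_{v_i}Q).
\]
Some $v_i$ therefore has $h^2=\Omega(m^{-2})$. This gives $w_j=O(m^3)$ and $W_m=O(m^4)$. In the first case of (c) we may take $n=1$, with $v_1$ within $1/m$ of $c_j$ and $f_1$ from a fixed finite list. Then $W_m=O(m^3)$.

\emph{Lower bounds.} The bound $\Omega(T^{2/3})$ follows from \eqref{eq:floor}. For the other two, let $\mathcal M$ be a subspace that contains the constants but not $y$. Choose $\zeta\perp\mathcal M$ with $\langle\zeta,y\rangle=1$, and fix $\eta\in(0,1/2)$. For each $c_j\in[\eta,1-\eta]$ there is a law $P_0$ with mean $c_j$ and all entries at least $\eta/k$: mix the uniform law, with weight $\eta$, and a suitable law on the labels $0$ and $1$. For large $m$, the vectors
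\[
P:=P_0-\frac\zeta{2m},\qquad Q:=P_0+\frac\zeta{2m}
\]
are laws with means $a_{j-1}$ and $a_j$. By \eqref{eq:tri}, $h^2(K_vP,K_vQ)\le h^2(P,Q)=O(m^{-2})$ for all $v$. Moreover, $K_vP=K_vQ$ whenever $\mathcal L_v\subseteq\mathcal M$.

For (a), take $\mathcal M=\mathcal L$. Then $W_m=\infty$ for all large $m$, so $\rho(T,N)\asymp T$. For the second case of (c), take $\mathcal M=\mathcal L_v$ on a piece of positive length where $y\notin\mathcal L_v$. Let $c_j$ lie in the middle third of this piece, and let $\eta$ be a third of its length. Every prediction that distinguishes $P$ from $Q$ is at distance at least $\eta$ from $c_j$. Hence $w_j=\Omega(m^3)$ for $\Omega(m)$ cells, and $W_m=\Omega(m^4)$.
\end{proof}

For example, suppose the labels are valuations in $\{0,\frac12,1\}$, the prediction is posted as a price, and the forecaster sees only $\one[y>v]$. Then $y=\frac12\one[y>0]+\frac12\one[y>\frac12]$ lies in $\mathcal L$ but in no single $\mathcal L_v$. The rate is $\Theta(T^{3/4})$.

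\section{Discussion}

Under any feedback rule, multicalibration to average error of order $1/m$ takes as many rounds as $m$ local tests of the label mean, plus $\log N$ repetitions of the hardest test. Each test must be run with predictions that stay close to the truth on average. The same groups that rule out dishonest shortcuts under full information enforce this constraint.

Several questions remain. Our bounds differ by a factor $\sqrt k$, which matters if the outcome set grows with $T$, and by a factor $\log T$ for prediction-independent groups. We assume that the feedback rule is known and does not depend on the context. Finally, for calibration without groups under selective labels, Remark~\ref{rem:marginal} and Corollary~\ref{cor:selective} place the rate between $T^{2/3}$ and $T^{3/4}$, and we leave its exact value open.

\end{document}
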